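# Transformers recruit attention heads by lottery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a multi-head transformer remembers its random seed even when the initialization scale tends to zero. For diagonal weights, at any depth and on any bounded data, heads leave uniform attention in an order that peels a convex hull determined by their initial weights. This can decide which function is learned. On a training set of four sequences, Gaussian and uniform initializations of vanishing scale lead a layer with many heads to predictors that use different features. Along the way, we prove an incremental learning theorem for nonconvex losses in which any number of coordinates may activate at once.

## 1 Introduction

Small initialization is one of the few regimes in which the whole training trajectory of a nonlinear network can be described. Boix-Adserà, Littwin, Abbe, Bengio and Susskind [1] gave such a description for networks with diagonal weights and applied it to transformers. Gradient flow from $\alpha\theta_0$ converges, as $\alpha\to0$, to a sequence of stages, each adding at most one coordinate to the support of the weights. Their limit does not depend on $\theta_0$, which we call the *seed*. Yet the heads of a layer are interchangeable, and only the seed tells them apart. This leads us to ask:

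> *Which head is the first to learn an attention pattern, and does that choice affect what the transformer learns?*

The theorem of [1] does not reach this question, because it assumes that coordinates activate one at a time. We observe that with two or more heads per layer, this assumption fails at the first stage of every task that has a first stage (Proposition 3.2). It was validated in [1] on a single head.

**Main finding.** The heads first learn their value weights together, dividing them in proportions fixed by the seed. These proportions then set the *exponential rates* at which the key–query weights grow. As a result, *constant factors in the initialization decide which attention patterns are learned, however small its scale*.

**Theoretical contributions.** We work in the diagonal transformer of [1], with $H$ heads per layer and token dimension $d$. We say that a head is *recruited* when its key–query weights stop being negligible.

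**Theorem 1.1 (Informal statement of the head lottery).** *The following hold as $\alpha\to0$.*

1. *At any depth, each head holds a ticket in $\mathbb R^{2d}$, computed from its initial value and output weights. Heads are recruited from the boundary of the symmetric convex hull of the remaining tickets. For Gaussian seeds, the first $k$ recruits of a layer lie in a list of expected size $O_d(k\log^{2d-1}H)$ that does not depend on the data.*
2. *For one layer with the square loss and many heads, the first feature used for attention maximizes an $\ell_q$-type norm over the rows of an explicit matrix. The exponent is $q=\infty$ for Gaussian seeds and $q=1$ for uniform seeds.*
3. *On some training sets this choice is final: training ends at zero loss, with a predictor that attends through that feature alone.*

None of these statements assumes anything about the trajectory. Parts 2 and 3 use a general result, Theorem 5.1, which extends the limit theorem of [1] to simultaneous activations and non-isolated minima. It also describes the transitions between plateaus, with an error polynomially small in $\alpha$.

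### 1.1 Related work

**Incremental learning dynamics.** The closest work is [1], whose alternation of plateaus and transitions we retain. Diagonal linear networks are treated in [2, 3]. Berthier and Pillaud-Vivien [4] allow simultaneous activations, for convex quadratic losses. In these depth-two settings the limiting loss curve does not depend on the seed. Zhao et al. [5] show that the seed does affect the implicit bias of diagonal linear networks of depth at least three, where the origin is a degenerate saddle. The dependence that we find arises at depth two, on the time scale $\log(1/\alpha)$.

**Specialization of heads.** Staged specialization has been analyzed for particular data models in [6, 7, 8]. That key–query weights start to move later than the other weights is also known; see, e.g., [9]. Snell et al. [10] argue empirically that extra heads give extra chances of a good initialization, in the spirit of lottery tickets [11]. Nguyen, Bair and Kolter [12] prove, in a diagonal three-head model, that the seed selects the head carrying each feature. In their task uniform attention outputs zero, and the trained predictor is the same for almost every seed. To our knowledge, neither the convex hull rule nor the dependence on the tails of the seed has appeared before.

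**Techniques.** Formula (2) below is standard [13, 3]. Gluing transition orbits and bounding the error is a classical method for singular perturbations [14]. Our probabilistic estimates adapt known arguments for maxima of random vectors [15] and limit shapes of random samples [16].

### 1.2 Paper organization

Sections 2 and 3 set up the model. Section 4 gives the recruitment rule, and Section 5 the general limit theorem. Section 6 determines what one layer learns, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

Let $\theta=(u,v)\in\mathbb R^{2p}$ and $\beta=u\odot v$. The loss is $\mathcal L(\theta)=F(\beta)$, where $F\ge0$ is $C^2$. We write $g=-\nabla F$ and $\Lambda=\log(1/\alpha)$, and train by
$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \theta(0)=\alpha(u_0,v_0).$$
Since $\int\|\dot\theta\|^2\le\mathcal L(\theta(0))$, the flow exists for all times and
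$$\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0)).\tag{1}$$

As in [1], we assume $|u_{0,i}|\ne|v_{0,i}|$, so that $\xi_i^\pm:=(u_{0,i}\pm v_{0,i})^2/4$ is positive. Call $z_i(t)=\int_0^tg_i(\beta)$ the *clock* of coordinate $i$. From $\frac d{dt}(u_i\pm v_i)=\pm g_i(\beta)(u_i\pm v_i)$ we get
$$\beta_i=\frac{(u_i+v_i)^2}4-\frac{(u_i-v_i)^2}4=\alpha^2\xi_i^+e^{2z_i}-\alpha^2\xi_i^-e^{-2z_i}.\tag{2}$$

For $r\in[2,\infty]$, a *$\nu_r$ seed* has independent entries with density proportional to $e^{-|x|^r/2}$. Thus $\nu_2$ is Gaussian and $\nu_\infty$ is uniform on $[-1,1]$. We define $q\in[1,\infty]$ by
$$1/q=1-2/r.$$
Constants in estimates as $\alpha\to0$ may depend on the loss and the seed. We always take $\alpha\to0$ before $H\to\infty$, with $d$ fixed.

## 3 Transformers with diagonal weights

We use the architecture of [1, Example 3.2]. Residual attention layers alternate with frozen residual feedforward layers. An attention layer maps $Z\in\mathbb R^{n\times d}$ to
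$$\tilde Z=Z+\sum_{h=1}^H\operatorname{smax}\big(Z\operatorname{diag}(\kappa_h)Z^\top\big)\,Z\operatorname{diag}(a_h),$$
where $\kappa_h=w_K^h\odot w_Q^h$ and $a_h=w_V^h\odot w_O^h$. The vector $\beta$ collects the $\kappa_h$ and $a_h$ of all layers, and $F$ is the expectation of a loss $\ell$ of the label and the final output.

**Assumption 3.1 (Regularity of the task).** The data are bounded. The loss $\ell\ge0$ and the feedforward activation are $C^2$, and their first derivatives grow at most polynomially.

This allows the square loss, cross-entropy and GeLU. A *task* is any choice of depth, frozen weights, data and loss satisfying this assumption.

Fix a layer. Let $Z$ be its input and $R=-\partial\ell/\partial\tilde Z$ its backpropagated error, both computed at $\beta$. For a free variable $\kappa\in\mathbb R^d$, define
$$\Phi_j(\kappa;\beta)=\mathbb E\big\langle R_{:j},\ \operatorname{smax}(Z\operatorname{diag}(\kappa)Z^\top)Z_{:j}\big\rangle .$$
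This function is shared by all heads of the layer. Writing $\partial_i=\partial/\partial\kappa_i$, the chain rule gives
$$g_{a_{hj}}=\Phi_j(\kappa_h;\beta),\qquad g_{\kappa_{hi}}=\sum_ja_{hj}\,\partial_i\Phi_j(\kappa_h;\beta).\tag{3}$$

**Proposition 3.2 (Heads always tie).** *If $g(0)\ne0$, then at least $H$ coordinates attain $\max_i|g_i(0)|$. For $H\ge2$, Assumption 4.3 of [1] therefore fails at the first stage.*

*Proof.* By (3), at $\beta=0$ the key–query gradients vanish and the value gradients do not depend on $h$. The assumption requires a unique maximizer. ∎

In the remaining case $g(0)=0$, the limit in [1] stays at zero forever.

## 4 The head lottery

Fix a layer and an exponent $N\ge2$. The *ticket* of head $h$ is
$$\Xi_h=(\xi_{hj}^+,\xi_{hj}^-)_{j\in[d]}\in\mathbb R^{2d},$$
where $\xi_{hj}^\pm$ are the constants in (2) for the coordinate $a_{hj}$. Its *recruitment time* is
$$\tau_h=\inf\{t:\|\kappa_h(t)\|_\infty\ge\eta\},\qquad\eta=e^{-\sqrt\Lambda}.$$
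The threshold $\eta$ tends to zero, but more slowly than any power of $\alpha$. A *feature* of head $h$ is an index $i$ with $|\kappa_{hi}(\tau_h)|=\eta$. The head is *among the first $k$ recruits* if $\tau_h\le\Lambda^N$ and fewer than $k$ heads of the layer are recruited strictly earlier.

**Theorem 4.1 (Recruitment rule).** *For every task there are signals $\Gamma_1(t),\dots,\Gamma_d(t)\in\mathbb R^{2d}$, defined in (6) and common to all heads of the layer, with the following property. For small $\alpha$, all $h,i$, and uniformly over $t\le\min(\tau_h,\Lambda^N)$,*
$$|\kappa_{hi}(t)|+\alpha^2=\Theta\Big(\alpha^{\,2-2|\langle\Xi_h,\Gamma_i(t)\rangle|}\Big).\tag{4}$$
*In particular, over this range of times,*
$$|\langle\Xi_h,\Gamma_i(t)\rangle|\le1,\quad\text{with value }1-o(1)\text{ if }t=\tau_h\text{ and }i\text{ is a feature of }h.\tag{5}$$

The weights need not converge or stay bounded. So the theorem covers cross-entropy and saturating attention, which fall outside the assumptions of [1].

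**Application: which head is recruited.** The signals depend on the data and the trajectory. However, (5) is linear in the ticket, and this restricts the order of recruitment whatever the signals are.

**Corollary 4.2 (Heads peel a convex hull).**

*(a) For every task and small enough $\alpha$, if $\tau_h\le\Lambda^N$ then $\Xi_h$ lies on the boundary of $\operatorname{conv}\{\pm\Xi_{h'}:\tau_{h'}\ge\tau_h\}$.*

*(b) There is a set $W_k\subseteq[H]$, computed from the tickets alone, that contains the first $k$ recruits for every task and small enough $\alpha$. For Gaussian seeds and $H\ge2$,*
$$\mathbb E|W_k|\le C_d\,k\,(\log H)^{2d-1}.$$

**Application: which feature is recruited.** With many heads, the hull approaches a deterministic shape that depends on the tails of the seed. For $w=(w_j^+,w_j^-)_j\in\mathbb R^{2d}$, let
$$\|w\|_{(q)}=\max_{\sigma=\pm1}\Big\|\big(\max\{\sigma w_j^+,\sigma w_j^-,0\}\big)_{j\in[d]}\Big\|_q.$$
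For $w\in\mathbb R^d$ we take $w^+=w$ and $w^-=0$. Then $\|w\|_{(q)}$ is the larger of the $\ell_q$ norms of the positive and negative parts of $w$.

**Corollary 4.3 (The tails choose the norm).** *Fix $k$, $r$ and $\epsilon>0$. With probability tending to one as $H\to\infty$, a $\nu_r$ seed has the following property for every task and small enough $\alpha$. If $h$ is among the first $k$ recruits and has feature $i$, then*
$$\|\Gamma_i(\tau_h)\|_{(q)}\ge\frac{1-\epsilon}{(\log H)^{2/r}},\qquad \max_{i'\in[d],\ t\le\tau_h}\|\Gamma_{i'}(t)\|_{(q)}\le\frac{1+\epsilon}{(\log H)^{2/r}}.$$

Thus Gaussian seeds favor a feature with a strong signal on one value coordinate. Uniform seeds favor a feature with a large total signal over the value coordinates.

### 4.1 Intuition for the recruitment rule

All unrecruited heads attend almost uniformly. By (3), their value coordinates therefore share the clocks $\zeta_j(t)=\int_0^t\Phi_j(0;\beta)$. By (2), the value vector of such a head is then linear in its ticket. By (3) again, so are its key–query clocks. The coefficients, divided by $\Lambda$, are
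$$\Gamma_{ij}^\pm(t)=\pm\frac{\alpha^2}\Lambda\int_0^te^{\pm2\zeta_j(s)}\,\partial_i\Phi_j(0;\beta(s))\,ds.\tag{6}$$
A head is recruited when one of these clocks nears $\pm\Lambda$. Appendix A bounds the errors.

## 5 Incremental learning with ties

To compute what is learned, we need the limiting trajectory. In this section $F$ is any loss as in Section 2. Algorithm 1 defines times $T_k$, plateaus $\beta^k$, and transitions $\psi^k$ from $\beta^{k-1}$ to $\beta^k$.

**Theorem 5.1 (Incremental dynamics with ties).** *Suppose that stages $1,\dots,K$ satisfy Assumption 5.2, and let $T\in(T_K,T_{K+1})$. There is $\gamma>0$ such that, uniformly over $0\le t\le T\Lambda$,*
$$\beta(t)=\sum_{k=1}^K\big(\psi^k(t-T_k\Lambda)-\beta^{k-1}\big)+O(\alpha^\gamma).\tag{7}$$
*In particular, $\beta(t\Lambda)\to\beta^k$ for $k\le K$ and $t\in(T_k,T_{k+1})$.*

*If $T_{K+1}<\infty$ and $\psi^{K+1}$ is defined on $(-\infty,s_1]$, then (7), summed up to $K+1$, holds over $0\le t\le T_{K+1}\Lambda+s_1$. This needs no assumption on stage $K+1$.*

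> **Algorithm 1: Incremental learning with ties**
>
> Set $T_0=0$ and $b^0=c^0=\beta^0=0\in\mathbb R^p$. For $k=0,1,\dots$, write $g^k=g(\beta^k)$ and perform stage $k+1$:
>
> **(A) Run the clocks.** If $g^k=0$, set $T_{k+1}=\infty$ and stop. Otherwise take the largest $\Delta_k$ such that $b^{k+1}:=b^k+\Delta_kg^k\in[-1,1]^p$, and set $T_{k+1}=T_k+\Delta_k$.
>
> **(B) Train all coordinates on the boundary.** Define
> $$B^{k+1}(y)_i=\begin{cases}\sigma\xi_i^\sigma e^{2\sigma y_i}&\text{if }b_i^{k+1}=\sigma\in\{\pm1\},\\0&\text{otherwise.}\end{cases}$$
> Let $y^{k+1}$ solve
> $$\dot y=g(B^{k+1}(y)),\qquad y(s)-c^k-sg^k\to0\ \text{ exponentially as }s\to-\infty.\tag{8}$$
> Set $\psi^{k+1}=B^{k+1}(y^{k+1})$, and
> $$\beta^{k+1}=\lim_{s\to\infty}\psi^{k+1}(s),\qquad c^{k+1}=\lim_{s\to\infty}\big(y^{k+1}(s)-sg^{k+1}\big).$$

Appendix B shows that, if the earlier stages satisfy Assumption 5.2, then $\Delta_k>0$ and (8) has a unique maximal solution.

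### 5.1 Intuition for the offsets

During plateau $k$, the clocks move along a line:
$$z(t)\approx\Lambda b^k+c^k+(t-T_k\Lambda)g^k.\tag{9}$$
The leading term $b^k$ is, up to an affine change of variables, the quantity tracked in [1]. The new ingredient is the *offset* $c^k$.

When a single coordinate activates, its offset and its constant $\xi_i^\sigma$ only shift the transition in time, so the seed is forgotten. When several activate together, these numbers fix their relative sizes. They then select one of a continuum of paths out of the saddle.

### 5.2 Assumption for incremental dynamics

**Assumption 5.2 (Stage $k$ is regular).** The transition $\psi^k(s)$ exists for all $s$ and converges exponentially as $s\to\infty$. The Hessian $\nabla^2F(\beta^k)$, restricted to $\operatorname{supp}(\beta^k)$, is positive semidefinite.

This includes the nondegenerate situation studied in [1]. There the transition converges, the restricted Hessian is positive definite, and coordinates that die out have nonzero gradient. The limit is then a hyperbolic sink of the equations $\dot\psi_i=2b_i^k\psi_ig_i(\psi)$ for $|b_i^k|=1$, so convergence is exponential. Flat directions must be allowed here, since moving value weight between uniform heads leaves the loss unchanged. We verify the assumption wherever we use it.

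## 6 What the lottery selects

Consider one attention layer, without a feedforward layer, trained with the square loss. Absorbing the residual connection into the label,
$$F=\tfrac12\,\mathbb E\Big\|Y-\sum_h\operatorname{smax}(X\operatorname{diag}(\kappa_h)X^\top)X\operatorname{diag}(a_h)\Big\|_F^2 .$$

**The first attention pattern.** Let $A_j=\sum_ha_{hj}$. When all $\kappa_h$ vanish,
$$F=\text{const}+\tfrac12\sum_j\lambda_j(A_j-A_j^*)^2$$
for some $\lambda_j\ge0$, where we take $A_j^*=0$ if $\lambda_j=0$. At such points $\Phi_j(\cdot\,;\beta)$ depends on $\beta$ only through $A_j$. Let $\sigma_j$ be the sign of $A_j^*$, taken to be $+$ at zero, and define
$$t_j=\frac1{\lambda_j|A_j^*|}\in(0,\infty],\qquad M_{ij}=A_j^*\,\partial_i\Phi_j(0;\beta)\Big|_{A_j=A_j^*},\qquad\pi_{hj}=\frac{\xi_{hj}^{\sigma_j}}{\sum_{h'}\xi_{h'j}^{\sigma_j}}.$$
The times $t_j$ and the matrix $M$, whose rows we denote by $M_i$, depend only on the data. For Gaussian seeds, the shares $(\pi_{hj})_h$ are independent $\operatorname{Dirichlet}(\frac12,\dots,\frac12)$ vectors. Finally, let
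$$b_{hi}(t)=\sum_j\pi_{hj}M_{ij}(t-t_j)_+,\qquad T^*=\inf\Big\{t:\max_{h,i}|b_{hi}(t)|=1\Big\}.$$
If $T^*<\infty$, call $(h,i)$ *winning* when $|b_{hi}(T^*)|=1$.

**Theorem 6.1 (First recruitment).** *For every bounded data distribution, the following hold.*

*(a) For $t<T^*$ outside $\{t_1,\dots,t_d\}$, we have $\kappa_h(t\Lambda)\to0$ and $a_{hj}(t\Lambda)\to\pi_{hj}A_j^*\mathbf 1\{t>t_j\}$.*

*(b) If $T^*<\infty$, then $\min_h\tau_h/\Lambda\to T^*$. For small $\alpha$, the first recruit and its feature form a winning pair.*

*(c) Suppose $M\neq0$, take a $\nu_r$ seed, and let $\mu_r$ be half the variance of $\nu_r$. As $H\to\infty$, in probability,*
$$T^*=(1+o(1))\,\frac{\mu_rH}{(\log H)^{2/r}\max_i\|M_i\|_{(q)}}.$$
*With probability tending to one, every winning pair $(h,i)$ has $i\in\arg\max_{i'}\|M_{i'}\|_{(q)}$.*

By (a), all $H$ value matrices gain rank in the same stage. So the conclusion of [1] that at most one head gains rank per stage does not extend to $H\ge2$. By (c), extra heads delay attention. The delay is of order $H/\log H$ for Gaussian seeds and of order $H$ for uniform seeds.

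**The trained predictor.** We now show that later training need not undo the choice. Let $G\in\mathbb R^{m\times m}$ have distinct rows and entries greater than $1$. Set $d=2m$ and $x_j=e_j+\sum_i\sqrt{G_{ij}}\,e_{m+i}$. We train on the $2m$ two-token sequences
$$(e_j,e_j)\mapsto(e_j,e_j),\qquad(x_j,-x_j)\mapsto\tfrac14(e_j,-e_j),\qquad j\in[m].\tag{10}$$
Call coordinate $m+i$ *cue $i$*. A predictor *uses cue $i$* if its output is nonzero on the test sequence $(x,-x)$ with $x=e_1+e_{m+i}$. This is a property of the function, unaffected by relabeling the heads.

**Theorem 6.2 (The lottery is final).** *Let $H\ge2$. For almost every $\nu_r$ seed, a unique pair $(h,i)$ maximizes $\sum_{j\le m}G_{ij}\pi_{hj}$. The limit $\lim_{\alpha\to0}\lim_{t\to\infty}\beta(t)$ exists and has zero loss. Its predictor uses cue $i$ and no other cue.*

**Corollary 6.3 (The predictor depends on the law of the seed).**

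*(a) Take $m=2$, $x_1=(1,0,5,4)$ and $x_2=(0,1,2,4)$. For every $H\ge2$ and every $r$, each cue is used with positive probability. With probability tending to one as $H\to\infty$, Gaussian seeds give cue 1 and uniform seeds give cue 2.*

*(b) For any $2\le r_1<\dots<r_m\le\infty$, there is a single training set of the form (10) on which, for every $i$, a $\nu_{r_i}$ seed gives cue $i$ with probability tending to one as $H\to\infty$.*

## 7 Discussion

Sending the initialization scale to zero does not remove the seed from a multi-head transformer. Sending the number of heads to infinity afterwards does not remove its distribution.

**Limitations.** Like the theory in [1], ours concerns diagonal weights, frozen feedforward layers and gradient flow. The signals of Theorem 4.1 depend on the trajectory, and we give a closed-form recruitment rule only for the first recruit of a single layer. Theorem 5.1 is conditional on regularity, which we have not shown to be generic for transformers. The many-head statements hold at fixed $d$ and may need far more heads than are used in practice, although dependence on the seed already occurs at $H=2$. We report no experiments.

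**Future directions.** With full weight matrices, uniform heads still share their value gradient, and it would be interesting to identify the corresponding tickets. One could also ask whether the tails of the initialization can be chosen to steer attention away from spurious features.

## References

[1] E. Boix-Adserà, E. Littwin, E. Abbe, S. Bengio, J. Susskind. Transformers learn through gradual rank increase. NeurIPS, 2023.

[2] R. Berthier. Incremental learning in diagonal linear networks. JMLR, 2023.

[3] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

[4] R. Berthier, L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198.

[5] J. Zhao, J. Wang, J. Yang, Z. Bai, Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332.

[6] S. Chen, H. Sheen, T. Wang, Z. Yang. Training dynamics of multi-head softmax attention for in-context learning. arXiv:2402.19442.

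[7] O. K. Yüksel, R. Alvarez Lucendo, N. Flammarion. Incremental learning of sparse attention patterns in transformers. arXiv:2602.19143.

[8] M. Sagitova, O. Duranthon, L. Zdeborová. Specialization of softmax attention heads. arXiv:2603.03993.

[9] Z.-A. Chen, P. Lin, Z.-Q. J. Xu, T. Luo. Focus and dilution: the multi-stage learning process of attention. arXiv:2605.01199.

[10] C. Snell, R. Zhong, D. Klein, J. Steinhardt. Approximating how single head attention learns. arXiv:2103.07601.

[11] J. Frankle, M. Carbin. The lottery ticket hypothesis. ICLR, 2019.

[12] A. T. Nguyen, A. Bair, Z. Kolter. Can capability enhancement be localized? arXiv:2610.21294.

[13] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[14] X.-B. Lin. Shadowing lemma and singularly perturbed boundary value problems. SIAM J. Appl. Math., 1989.

[15] J. L. Bentley, H. T. Kung, M. Schkolnick, C. D. Thompson. On the average number of maxima in a set of vectors and applications. J. ACM, 1978.

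[16] L. Fisher. Limiting sets and convex hulls of samples from product measures. Ann. Math. Statist., 1969.

[17] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna, 1984.

[18] P.-A. Absil, K. Kurdyka. On the stable equilibrium points of gradient systems. Systems & Control Letters, 2006.

## A Proofs for the head lottery

### A.1 Proof of Theorem 4.1

By (1), $\|\theta(t)\|\le\Lambda^{O(1)}$ for $t\le\Lambda^N$. The softmax and its first two derivatives are bounded. Together with Assumption 3.1, this bounds $Z$ and $R$ by polynomials in $\|\theta\|$. Hence the first two $\kappa$-derivatives of $\Phi_j(\kappa;\beta(t))$ are at most $\Lambda^{O(1)}$, uniformly in $\kappa$.

Write $\approx$ for equality up to an additive error $\eta\Lambda^{O(1)}$, which is $o(1)$. This relation survives integration over times at most $\Lambda^N$ and multiplication by quantities of size $\Lambda^{O(1)}$.

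Let $t\le\min(\tau_h,\Lambda^N)$, so that $\|\kappa_h\|_\infty\le\eta$ on $[0,t]$. The first formula in (3) gives $z_{a_{hj}}\approx\zeta_j$. Each of the two terms in (2) is at most $\|\theta\|^2$, and replacing $z_{a_{hj}}$ by $\zeta_j$ multiplies it by $1+O(\eta\Lambda^{O(1)})$. Therefore
$$a_{hj}\approx\alpha^2\xi_{hj}^+e^{2\zeta_j}-\alpha^2\xi_{hj}^-e^{-2\zeta_j}.$$
Also $\partial_i\Phi_j(\kappa_h;\beta)\approx\partial_i\Phi_j(0;\beta)$. Substituting both into the second formula in (3) and integrating gives
$$z_{\kappa_{hi}}(t)\approx\Lambda\langle\Xi_h,\Gamma_i(t)\rangle.$$
Since $\xi^\pm>0$, formula (2) implies $|\beta_l|+\alpha^2=\Theta(\alpha^2e^{2|z_l|})$ for every coordinate $l$. This proves (4). Statement (5) follows because $\eta\to0$ and $\eta=\alpha^{o(1)}$. ∎

### A.2 Proof of Corollary 4.2

(a) For $U\subseteq[H]$, let $P_U=\operatorname{conv}\{\pm\Xi_{h'}:h'\in U\}$. There are finitely many pairs $(h,U)$. So there is $\lambda<1$, depending only on the seed, such that $\Xi_h\in\operatorname{int}P_U$ implies $\Xi_h\in\lambda P_U$.

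Take $U=\{h':\tau_{h'}\ge\tau_h\}$ and a feature $i$ of $h$. By (5), $|\langle\cdot,\Gamma_i(\tau_h)\rangle|$ is at most $1$ on $P_U$ and equals $1-o(1)$ at $\Xi_h$. For small $\alpha$, this excludes $\Xi_h\in\lambda P_U$.

(b) For $s\in\{\pm1\}^{2d}$, say that $h'$ *$s$-dominates* $h$ if all entries of $s\odot(\Xi_{h'}-\Xi_h)$ are positive. Let $W_k$ consist of the heads that, for some $s$, are $s$-dominated by fewer than $k$ others.

Let $h$ be among the first $k$ recruits. By (a), there is $w\ne0$ such that $\Xi_h$ maximizes $\langle\cdot,w\rangle$ over $P_U$. Choose $s$ with $s\odot w\ge0$. A head that $s$-dominates $h$ has a strictly larger inner product with $w$, so it lies outside $U$. There are fewer than $k$ such heads, so $h\in W_k$.

For Gaussian seeds, the $2d$ entries of a ticket are independent and continuous. Given $\Xi_h$, consider the probability that another given head $s$-dominates $h$. It is distributed as a product of $2d$ independent uniform variables, whose density $f(x)=\log^{2d-1}(1/x)/(2d-1)!$ is decreasing. The expected number of heads $s$-dominated by exactly $l$ others is therefore
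$$\int_0^1H\binom{H-1}lx^l(1-x)^{H-1-l}f(x)\,dx=\mathbb Ef(V_{(l+1)})\le\mathbb Ef(V_{(1)}),$$
where $V_{(1)}\le\dots\le V_{(H)}$ are uniform order statistics. Since $\mathbb P(\log(1/V_{(1)})>\log H+x)\le e^{-x}$, the right side is $O_d(\log^{2d-1}H)$. Sum over $l<k$ and over $s$. ∎

### A.3 The limit shape and Corollary 4.3

**Lemma A.1.** *Fix $k,r$ and $\epsilon>0$. With probability tending to one as $H\to\infty$, for all $U\subseteq[H]$ with $|U|\ge H-k$ and all $w\neq0$,*
$$1-\epsilon\le\frac{\max_{h\in U}|\langle\Xi_h,w\rangle|}{(\log H)^{2/r}\|w\|_{(q)}}\le1+\epsilon.$$

*Proof.* Let $x_h\in\mathbb R^{2d}$ be the value and output seed of head $h$, divided by $(\log H)^{1/r}$. Then $\Xi_h=(\log H)^{2/r}\,\Xi(x_h)$, where $\Xi(u,v)=((u_j\pm v_j)^2/4)_j$. Let $Q=\{x:\sum_l|x_l|^r\le2\}$, or $Q=[-1,1]^{2d}$ if $r=\infty$.

Fix $\delta\in(0,1)$. We claim that, with probability tending to one, all $x_h$ lie in $(1+\delta)Q$, and every point of $Q$ is within $\delta$ of more than $k$ of the $x_h$.

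The first assertion is trivial for $r=\infty$. For $r<\infty$, the variable $\frac12\log H\sum_l|x_{hl}|^r$ has law $\operatorname{Gamma}(2d/r)$. Thus $\mathbb P(x_h\notin(1+\delta)Q)=H^{-(1+\delta)^r+o(1)}$, and a union bound applies.

For the second, choose finitely many closed balls in the interior of $Q$, so that the $\delta$-neighborhood of each point of $Q$ contains one of them. On these balls the density of $x_h$ is $\Omega(H^{-\lambda})$ for some $\lambda<1$. The number of $x_h$ in each ball is therefore binomial with mean tending to infinity. This proves the claim.

Since $\Xi$ is Lipschitz on $2Q$, the claim gives
$$\max_{h\in U}|\langle\Xi(x_h),w\rangle|=\max_{x\in Q}|\langle\Xi(x),w\rangle|+O_d(\delta\|w\|_\infty).$$
As $\|w\|_\infty\le\|w\|_{(q)}$, it remains to show that the maximum over $Q$ equals $\|w\|_{(q)}$.

For $(u,v)\in Q$, the two entries of $\Xi(u,v)$ at index $j$ sum to $s_j=(u_j^2+v_j^2)/2$. Convexity gives $\|s\|_{r/2}\le1$. With $\hat w_j=\max\{w_j^+,w_j^-,0\}$, Hölder's inequality yields
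$$\langle\Xi(u,v),w\rangle\le\sum_js_j\hat w_j\le\|\hat w\|_q.$$
For equality, take a Hölder-optimal $s$ supported where $\hat w_j>0$. Set $u_j=\sqrt{s_j}$ and $v_j=\pm u_j$, with the sign selecting the larger of $w_j^\pm$. Applying this to both $w$ and $-w$ finishes the proof. ∎

Corollary 4.3 follows from (5) and this lemma, applied with a smaller $\epsilon$ and $U=\{h':\tau_{h'}\ge\tau_h\}$. The event in the lemma depends only on the tickets, so it serves for all tasks. ∎

## B Proof for dynamics with ties (Theorem 5.1)

### B.1 Invariants of a regular stage

If stage $k$ is regular, then $\dot y^k-g^k$ decays exponentially. Hence $c^k$ exists, and $y^k(s)-c^k-sg^k\to0$ exponentially as $s\to\infty$.

If $b_i^k=\sigma\in\{\pm1\}$, convergence of $\psi_i^k=\sigma\xi_i^\sigma e^{2\sigma y_i^k}$ forces $\sigma g_i^k\le0$. So every coordinate is of one of two kinds.

- *Active:* $b_i^k=\sigma\in\{\pm1\}$, $g_i^k=0$, and $\beta_i^k=\sigma\xi_i^\sigma e^{2\sigma c_i^k}$.
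- *Dormant:* $\beta_i^k=0$, and either $|b_i^k|<1$ or $b_i^kg_i^k<0$.

For $k=0$ all coordinates are dormant. It follows that $\Delta_k>0$. It also follows that a dormant coordinate with $|b_i^{k+1}|=1$ has $b_i^{k+1}g_i^k>0$. Thus, for some $\gamma_0>0$,
$$B^{k+1}(c^k+sg^k)=\beta^k+O(e^{\gamma_0s})\qquad(s\le0).\tag{11}$$

Let $J(\beta)=-2\nabla^2F(\beta)\operatorname{diag}(|\beta|)$, which is continuous in $\beta$. For every $l$, the Jacobian of $y\mapsto g(B^l(y))$ is $J(B^l(y))$.

The columns of $J_k:=J(\beta^k)$ outside $\operatorname{supp}(\beta^k)$ vanish. Its block on the support is similar to a negative semidefinite matrix. So its spectrum lies in $(-\infty,0]$. Rescaling a Jordan basis gives, for each $\epsilon>0$, an inner product with
$$\langle x,J_kx\rangle_k\le\epsilon|x|_k^2\qquad\text{for all }x.\tag{12}$$

### B.2 Leaving a plateau

**Lemma B.1.** *Suppose that $k=0$ or stage $k$ is regular, and that $T_{k+1}<\infty$. Then (8) has a unique maximal solution.*

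*Proof.* Write $y=c^k+sg^k+\delta$. The equation becomes $\dot\delta=J_k\delta+E(s,\delta)$, where
$$E(s,\delta)=g(B^{k+1}(c^k+sg^k+\delta))-g^k-J_k\delta.$$
By (11), $E(s,0)=O(e^{\gamma_0s})$, and $D_\delta E\to0$ as $(s,\delta)\to(-\infty,0)$.

Fix any $\gamma\in(0,\gamma_0]$ and use (12) with $\epsilon=\gamma/4$. Then $|e^{tJ_k}|_k\le e^{\epsilon t}$ for $t\ge0$. Choose $\rho>0$ and $s_0$ so that $E$ is $\epsilon$-Lipschitz in $\delta$ for $s\le s_0$ and $|\delta|_k\le\rho$.

Consider the map
$$(\mathcal T\delta)(s)=\int_{-\infty}^se^{(s-s')J_k}E(s',\delta(s'))\,ds'$$
on continuous functions in the ball of radius $\rho$ for the norm $\sup_{s\le s_0}e^{-\gamma(s-s_0)}|\delta(s)|_k$. Its Lipschitz constant is at most $\epsilon/(\gamma-\epsilon)=1/3$, and $\mathcal T0$ has norm $O(e^{\gamma_0s_0})$. For sufficiently negative $s_0$ it is a contraction of the ball, and its fixed point solves (8).

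Any two solutions of (8) lie in such a ball once $\gamma$ is small and $s_0$ is sufficiently negative. Both are fixed points, by variation of constants, so they coincide. ∎

### B.3 Gluing the transitions

Put $y^0(s)=sg^0$ and $B^0=\psi^0=0$. Cut $[0,T\Lambda]$ at the midpoints $\frac12(T_k+T_{k+1})\Lambda$, for $k<K$, into consecutive intervals $I_0,\dots,I_K$. On $I_k$, write
$$s=t-T_k\Lambda,\qquad z^k(t)=\Lambda b^k+y^k(s),\qquad\delta(t)=z(t)-z^k(t).$$
We prove by induction that $\delta$ is bounded on $I_k$ by a positive power of $\alpha$. The exponent $\gamma>0$ may decrease at each step.

**The initial error.** On $I_0$ we have $\delta(0)=0$. At the common endpoint of $I_k$ and $I_{k+1}$, both $z^k$ and $z^{k+1}$ are within $O(\alpha^\gamma)$ of the line (9). This follows from their exponential asymptotics and from $b^{k+1}=b^k+(T_{k+1}-T_k)g^k$. We may therefore assume $\delta=O(\alpha^\gamma)$ at the left end of $I_k$.

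**The equation for the error.** Let $b(\cdot)$ be the path with $b(T_l)=b^l$ and slope $g^l$ on $(T_l,T_{l+1})$. It stays in $[-1,1]^p$, and $z^k(t)=\Lambda b(t/\Lambda)+O(1)$ on $I_k$.

By (2), $\beta_i=\sum_{\sigma=\pm1}\sigma\xi_i^\sigma e^{2(\sigma z_i-\Lambda)}$. A term with $\sigma b_i^k=1$ equals $B^k(y^k+\delta)_i$. For any other term, $\sigma b_i(\cdot)$ is less than $1$ at $T_k$, and it is affine and at most $1$ on the adjacent plateaus. It is therefore bounded away from $1$ on $I_k/\Lambda$. So, as long as $\|\delta\|\le1$,
$$\beta(t)=B^k(y^k(s)+\delta)+O(\alpha^\gamma).\tag{13}$$
Since $\psi^k$ is bounded and $g$ is locally Lipschitz, it follows that
$$\dot\delta=\bar J\delta+O(\alpha^\gamma),\qquad\bar J=\int_0^1J\big(B^k(y^k(s)+\lambda\delta)\big)\,d\lambda.$$
The argument of $J$ here is $\psi^k(s)+O(\|\delta\|)$.

**The growth of the error.** Take $\epsilon=\gamma/(8T)$ and fix the norms (12) for $k-1$ and $k$. By continuity of $J$, there are constants $S$ and $\rho\in(0,1)$ such that, while $\|\delta\|\le\rho$:

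- for $s\le-S$, we have $|\bar J-J_{k-1}|_{k-1}\le\epsilon$;
- for $|s|\le S$, the matrix $\bar J$ is bounded;
- for $s\ge S$, we have $|\bar J-J_k|_k\le\epsilon$.

For $k=0$ only $s\ge0$ occurs. On the two outer ranges, $\frac d{dt}|\delta|\le2\epsilon|\delta|+O(\alpha^\gamma)$ in the corresponding norm. The middle range and the changes of norm cost constant factors. Grönwall's inequality gives
$$\|\delta(t)\|=O\big(\Lambda e^{2\epsilon T\Lambda}\alpha^\gamma\big)=O(\alpha^{\gamma/2}).$$
For small $\alpha$ this is less than $\rho$, so the bound holds on all of $I_k$. This completes the induction.

### B.4 Concluding the proof

By (13), $\beta(t)=\psi^k(t-T_k\Lambda)+O(\alpha^\gamma)$ on $I_k$. On this interval, $\psi^l(t-T_l\Lambda)$ is within $O(\alpha^\gamma)$ of $\beta^l$ for $l<k$, and of $\beta^{l-1}$ for $l>k$. The sum in (7) therefore telescopes to the same expression.

For the last assertion, end $I_K$ at the midpoint of its plateau and add an interval $I_{K+1}$ ending at $T_{K+1}\Lambda+s_1$. Repeat the argument with $T=T_{K+1}+1$ in the choice of $\epsilon$, and with $S\ge|s_1|$. The range $s>S$ does not occur on $I_{K+1}$, so regularity of stage $K+1$ is never used. ∎

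## C Proofs for one attention layer

### C.1 Proof of Theorem 6.1

(a) We show by induction that the stages before $T^*$ are regular and occur at the distinct values $t_j<T^*$. We also show that, up to time $T^*$, the path $b(t)$ of Appendix B.3 has entry $\sigma_j\min(t/t_j,1)$ at $a_{hj}$ and entry $b_{hi}(t)$ at $\kappa_{hi}$.

In a stage with $T_k<T^*$, no key–query coordinate is on the boundary, so all $\kappa_h$ vanish along $\psi^k$. The value clocks then satisfy $\dot y_{a_{hj}}=\lambda_j(A_j^*-A_j)$. There are three cases.

- If $t_j>T_k$, then $A_j=0$, and the offsets of the $a_{hj}$ remain zero.
- If $t_j=T_k$, then the $H$ clocks $y_{a_{hj}}$ have the same derivative and the same asymptotics at $-\infty$, so they coincide. Hence $a_{hj}=\pi_{hj}A_j$, and $\dot A_j=2\lambda_j|A_j|(A_j^*-A_j)$. This logistic equation takes $A_j$ from $0$ to $A_j^*$, with exponential convergence.
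- If $t_j<T_k$, then $A_j$ solves the same equation and tends to the sink $A_j^*$ as $s\to-\infty$. So it is constant, as are the $a_{hj}$.

On the support of $\beta^k$ the loss is a convex quadratic, so the stage is regular. By (3), the entry of $g^k$ at $\kappa_{hi}$ is $\sum_{j:t_j\le T_k}\pi_{hj}M_{ij}$. This is the slope of $b_{hi}$ after $T_k$, which completes the induction. Theorem 5.1 now gives (a).

(b) Let $K$ be the number of stages before $T^*$, so that $T_{K+1}=T^*$. By Lemma B.1, the last assertion of Theorem 5.1 applies for some $s_1$. Until time $T^*\Lambda+s_1$, all non-winning key–query coordinates are $O(\alpha^\gamma)=o(\eta)$. At that time, the winning coordinates have nonzero limits. For any $\epsilon>0$, they are $o(\eta)$ until time $(T^*-\epsilon)\Lambda$. This proves (b).

(c) We have $b_{hi}(t)=\langle\Xi_h,w\rangle$, where
$$w_j^{\sigma_j}=\frac{M_{ij}(t-t_j)_+}{\sum_{h'}\xi_{h'j}^{\sigma_j}},\qquad w_j^{-\sigma_j}=0.$$
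By the law of large numbers, each denominator is $(1+o(1))\mu_rH$. Lemma A.1 holds for all $w$ simultaneously. So, in probability and uniformly in $i$ and $t$,
$$\max_h|b_{hi}(t)|=(1+o(1))\frac{(\log H)^{2/r}}{\mu_rH}\big\|(M_{ij}(t-t_j)_+)_j\big\|_{(q)}.$$
Since $M_{ij}=0$ when $t_j=\infty$, the last norm equals $t\|M_i\|_{(q)}+O(1)$. Both claims follow. ∎

### C.2 Proof of Theorem 6.2

We use two facts about the gradient flow of a real analytic function.

- A forward trajectory with an accumulation point converges and has finite length [17].
- Every local minimum is Lyapunov stable: trajectories starting close enough to it stay in any prescribed neighborhood of it [18].

On $(x,x)$, head $h$ outputs $a_h\odot x$ at both tokens. On $(x,-x)$, it outputs $\pm\tanh(\langle\kappa_h,x\odot x\rangle)\,a_h\odot x$; a similar identity is used in [12]. Rescaling time, we multiply $F$ by $m$. When all $a_{h,m+i}$ vanish, the loss is then
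$$F=\frac12\sum_{j\le m}(1-A_j)^2+\frac12\sum_{j\le m}\Big(\frac14-\sum_ha_{hj}\tanh\Big(\kappa_{hj}+\sum_iG_{ij}\kappa_{h,m+i}\Big)\Big)^2.$$

**Step 1: the winner.** For $j\le m$ we have $A_j^*=t_j=1$. For $j>m$ we have $A_j^*=0$. The nonzero entries of $M$ are $M_{jj}=1/4$ and $M_{m+i,j}=G_{ij}/4$, for $i,j\le m$. Since $G_{ij}>1$, the winning pairs are the $(h,m+i)$ that maximize $\sum_jG_{ij}\pi_{hj}$.

The shares have a positive density on a product of open simplices. The competing sums are distinct affine functions there, because $H\ge2$ and the rows of $G$ are distinct and positive. So the maximizer $(h,i)$ is almost surely unique.

**Step 2: the transition.** In stage 2, write
$$a_j=a_{hj},\qquad p_j=\sum_{h'\ne h}a_{h'j},\qquad\kappa=\kappa_{h,m+i},\qquad j\le m.$$
All of these are positive, and $A_j=a_j+p_j$. Let $f_j=\tanh(G_{ij}\kappa)$, with derivative $f_j'$ in $\kappa$. Define the residuals $\omega_j=1-A_j$ and $\rho_j=\frac14-a_jf_j$. Then $F=\frac12\sum_j(\omega_j^2+\rho_j^2)$, and (8) gives
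$$\dot a_j=2a_j(\omega_j+f_j\rho_j),\qquad\dot p_j=2p_j\omega_j,\qquad\dot\kappa=2\kappa\sum_ja_jf_j'\rho_j.\tag{14}$$
As $s\to-\infty$, we have $A_j\to1$ and $\kappa\to0$. In the square roots of the variables, (14) is the gradient flow of the nonnegative analytic function $F/2$. In particular, it exists for all $s$.

**Step 3: first bounds.** We have $\dot A_j=2A_j\omega_j+2a_jf_j\rho_j$ and $-A_j^2\le a_jf_j\rho_j\le A_j/4$. Therefore
$$2A_j(1-2A_j)\le\dot A_j\le2A_j(\tfrac54-A_j),$$
and $A_j$ stays in $[\frac12,\frac54]$. Next,
$$\frac d{ds}\log\frac{a_j}{p_j}=2f_j\rho_j.\tag{15}$$
This is positive whenever $a_j/A_j<1/5$. So $a_j$ is bounded away from zero for $s\ge0$.

The orbit is not constant, so for $s\ge0$ the loss is at most a constant strictly below its initial limit $m/32$. On the other hand, $\frac12\sum_j\rho_j^2\to m/32$ as $\kappa\to0$, uniformly over bounded $a_j$. Hence $\kappa$ and the $f_j$ are also bounded away from zero for $s\ge0$.

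**Step 4: each $p_j$ is bounded away from zero for $s\ge0$.** Suppose first that $\kappa\to\infty$. Then eventually $f_j\ge3/4$. From that time on, $a_j/A_j\ge3/4$ implies $a_jf_j\ge9/32>1/4$, which makes (15) negative. So $p_j/A_j$ is bounded away from zero.

Otherwise the orbit has an accumulation point, so it converges with finite length. Then $\phi_j=A_jf_j'/f_j$ has a positive limit and finite total variation on $[0,\infty)$. Choose $\gamma>0$ and $s_0$ such that
$$\phi_j\ge2\gamma\ \text{ on }[s_0,\infty)\text{ for all }j,\qquad\sum_j\int_{s_0}^\infty|\dot\phi_j|\le\gamma.$$
Let $w_j=\log(A_j/p_j)\ge0$. Then $\dot w_j=2a_jf_j\rho_j/A_j$, so
$$\frac d{ds}\log\kappa=\sum_j\phi_j\dot w_j.$$
Let $W=\max_jw_j$, and consider any $s$ at which $W$ attains its maximum over $[s_0,s]$. Integration by parts gives
$$\log\kappa(s)\ge2\gamma W(s)-\gamma W(s)-C,$$
with $C$ independent of $s$. Since $\kappa$ is bounded, so is $W$. This again bounds $p_j$ away from zero.

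**Step 5: regularity.** By (14) and the lower bounds on $a_j$, $p_j$ and $f_j$, there is $\gamma'>0$ such that, for $s\ge0$,
$$-\dot F\ge2\sum_j\big(a_j(\omega_j+f_j\rho_j)^2+p_j\omega_j^2\big)\ge\gamma'F.$$
So the residuals decay exponentially. The logarithmic derivatives of $\kappa$ and of each $a_{h'j}$, $j\le m$, are bounded by a constant times the norm of the residuals. These variables therefore converge exponentially to positive finite limits.

The limit $\beta^2$ has zero loss, so it is a global minimum of $F$. Thus stage 2 is regular and $T_3=\infty$.

**Step 6: the end of training.** Fix $T>T_2$. Theorem 5.1 gives $\beta(T\Lambda)\to\beta^2$. Each $u_l^2-v_l^2$ is conserved, and so is $O(\alpha^2)$. Hence $\theta(T\Lambda)$ approaches the finite set $\{(u,v):|u|=|v|,\ u\odot v=\beta^2\}$.

The points of this set are global minima of the analytic function $\mathcal L$. By the two facts above, the flow converges for small $\alpha$, and $\lim_{\alpha\to0}\lim_{t\to\infty}\beta(t)=\beta^2$.

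On the test sequence for cue $i'$, the first output token of this predictor is $a_1\tanh(\kappa\mathbf 1\{i'=i\})\,e_1$. It is nonzero exactly when $i'=i$. ∎

### C.3 Proof of Corollary 6.3

By Theorems 6.1(c) and 6.2, with probability tending to one the cue that is used maximizes $\|G_i\|_q$ over the rows $G_i$ of $G$.

(a) The rows are $G_1=(25,4)$ and $G_2=(16,16)$. The first has the larger $\ell_\infty$ norm, and the second has the larger $\ell_1$ norm. This gives the limits as $H\to\infty$.

Now fix $H\ge2$. If one head holds nearly all of both shares, cue 2 wins, since $32>29$. If two different heads each hold nearly all of one share, cue 1 wins, since $25>16$. Both events have positive probability.

(b) Start with rows $G_i=c_i(e_1+\dots+e_i)$. As functions of $1/q$, the quantities $\log\|G_i\|_q=\log c_i+(\log i)/q$ are lines whose slopes increase with $i$. The points $1/q_i=1-2/r_i$ also increase with $i$.

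Choose the $c_i>0$ so that lines $i$ and $i+1$ cross strictly between $1/q_i$ and $1/q_{i+1}$. Then row $i$ is the unique maximizer at $q_i$. This remains true after adding a small positive constant to every entry and rescaling $G$ so that all entries exceed $1$. ∎
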